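\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Div}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Fusion by Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Fusion} methods sample from a product of densities by starting one path
from each factor, driving the paths to a common point, and weighting the
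result. They rest on the theorem, given in preconditioned form by Chan,
Pollock, Johansen and Roberts, that the weighted common point has exactly the
product density. Their proof passes through a Doob $h$-transform, the
Dacunha-Castelle formula and the invariant law of a Langevin diffusion. We give
a proof of about a page which uses none of these. We rewrite the construction
in terms of free Brownian motions run backwards from the meeting point. The
weight then becomes the final value of a bounded martingale whose initial value
is the product density. Separately, we determine what happens without the usual
lower bound on the integrand in the weight: the theorem remains true for
square-integrable factors, but not in general.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\cC$ be a finite, non-empty index set, and let $f_c$, $c\in\cC$, be
probability densities on $\R^d$ (the \emph{sub-posteriors}) with an integrable
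product. This paper concerns the \emph{fusion density}
\begin{equation}\label{eq:target}
  f^{(\cC)}(y)\propto\prod_{c\in\cC}f_c(y),
\end{equation}
which is the full posterior when, for example, a data set and its prior have
been shared out among several machines. The task is to turn draws from the
factors into draws from \eqref{eq:target}.

Approximate solutions average the draws \cite{Scott} or smooth the factors
\cite{Neiswanger,WangDunson}. The \emph{Monte Carlo Fusion (MCF)} method of
Dai, Pollock and Roberts \cite{MCF} is instead an exact rejection sampler.
Their \emph{Bayesian Fusion (BF)} \cite{BF} recasts it as a weighted system of
coalescing diffusions, suitable for sequential Monte Carlo. Chan, Pollock,
Johansen and Roberts \cite{DCF} give each diffusion its own covariance matrix,
obtaining \emph{Generalised Bayesian Fusion (GBF)}, and apply it recursively on
a tree. Their main theorem \cite[Theorem 2.1]{DCF} says that the weighted
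coalescence point has density \eqref{eq:target}.

The proofs we know of all follow the route of \cite{MCF}. They introduce, for
each $c$, a Langevin diffusion with invariant density proportional to $f_c^2$,
and recognise its transition density inside the weight by a formula of
Dacunha-Castelle and Florens-Zmirou \cite{DFZ}. The formula and the invariance
are quoted from the literature. The recent account of Pagani, Johansen and
Roberts \cite[Section 2.3]{ABF} refers to the same argument.

Our proof has two steps: (i) a covariance calculation expresses the weighted
proposal through Brownian motions leaving the coalescence point; and (ii)
It\^o's formula shows that the weight carried by these motions is a martingale.
Besides elementary facts about Brownian motion and martingales, the only tool
is the mean value inequality for subharmonic functions.

Section~\ref{sec:reversal} states the theorem and the two steps, and
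Appendices~\ref{app:main}--\ref{app:martingale} contain the whole proof.
Section~\ref{sec:nobound}, on which that proof does not depend, settles how far
the hypotheses can be relaxed. Appendix~\ref{app:connections} compares the
argument with its predecessors and gives the sources of its ingredients.

\section{A time reversal of the Fusion approach}\label{sec:reversal}

We first recall the construction of \cite[Section 2]{DCF}. Fix $T>0$ and
symmetric positive definite $d\times d$ matrices $\Lambda_c$. For
$x=(x^{(c)})_{c\in\cC}$ in $\cX:=(\R^d)^{\cC}$, put
$\tilde x:=(\sum_c\Lambda_c^{-1})^{-1}\sum_c\Lambda_c^{-1}x^{(c)}$. The
\emph{proposal measure} $\PP$ is the law of the solution of
\begin{equation}\label{eq:sde}
  \dd X_t^{(c)}=\frac{\tilde X_t-X_t^{(c)}}{T-t}\dd t
  +\Lambda_c^{1/2}\dd W_t^{(c)},\qquad X_0^{(c)}\sim f_c,\qquad 0\le t<T,
\end{equation}
where the starting points and the standard Brownian motions $W^{(c)}$ are all
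independent. The \emph{fusion measure} $\FF$ is defined by
\begin{equation}\label{eq:weight}
  \frac{\mathrm d\FF}{\mathrm d\PP}\propto
  w:=\rho_0(X_0)\prod_{c\in\cC}
  \exp\Big\{-\int_0^T\phi_c(X_t^{(c)})\dd t\Big\},
\end{equation}
where
\begin{align*}
  \rho_0(x)&:=\exp\Big\{-\frac1{2T}\sum_{c\in\cC}
  (x^{(c)}-\tilde x)^{\intercal}\Lambda_c^{-1}(x^{(c)}-\tilde x)\Big\},\\
  \phi_c&:=\frac12\Big((\nabla\log f_c)^{\intercal}\Lambda_c\nabla\log f_c
  +\Tr(\Lambda_c\nabla^2\log f_c)\Big)
  =\frac{\Tr(\Lambda_c\nabla^2f_c)}{2f_c},
\end{align*}
and $\nabla^2$ is the Hessian. The standing assumptions are as follows.

\begin{condition}\label{cond:smooth}
Each $f_c$ is strictly positive and twice continuously differentiable.
\end{condition}

\begin{condition}\label{cond:lower}
Each $\phi_c$ is bounded below.
\end{condition}

These are Assumptions A.1 and A.2 of \cite{BF}. Chan et al.\ state that their
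assumptions agree with those of \cite{MCF,BF}, although the lower bound first
appears after their theorem, in \cite[Section 2.2]{DCF}.
Section~\ref{sec:nobound} therefore also treats the statement without it.

\begin{theorem}[{\cite[Theorem 2.1]{DCF}}]\label{thm:main}
Assume Conditions~\ref{cond:smooth} and~\ref{cond:lower}. Then
$0<\E_\PP[w]<\infty$. Almost surely under $\PP$, and hence under $\FF$, the
processes $X_t^{(c)}$, $c\in\cC$, have a common limit $Y$ as $t\uparrow T$.
Under $\FF$, this limit has density $f^{(\cC)}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The matrices disappear from the problem if we give $\cX$ the inner product
\[
  \langle x,z\rangle:=\sum_{c\in\cC}(x^{(c)})^{\intercal}\Lambda_c^{-1}z^{(c)}.
\]
Norms, gradients and covariances on $\cX$ will refer to this inner product. The
noise $W:=(\Lambda_c^{1/2}W^{(c)})_{c\in\cC}$ is then a standard Brownian
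motion in $\cX$, and the Laplacian is $\Delta=\sum_c\Tr(\Lambda_c\nabla_c^2)$,
with $\nabla_c^2$ the ordinary Hessian in $x^{(c)}$.

Write $\vec y:=(y,\dots,y)$, and let $D:=\{\vec y:y\in\R^d\}$ be the diagonal.
Since $\sum_c\Lambda_c^{-1}(x^{(c)}-\tilde x)=0$, the orthogonal projection
onto $D$ is $\Pi x=(\tilde x,\dots,\tilde x)$. Set $Q:=I-\Pi$,
$F(x):=\prod_cf_c(x^{(c)})$ and $\phi(x):=\sum_c\phi_c(x^{(c)})$. The
construction now reads
\begin{equation}\label{eq:euclid}
  \dd X_t=-\frac{QX_t}{T-t}\dd t+\dd W_t,\qquad X_0\sim F,\qquad
  \rho_0(x)=e^{-|Qx|^2/(2T)},\qquad \phi=\frac{\Delta F}{2F}.
\end{equation}
Below, $B$ denotes a standard Brownian motion in $\cX$ started at $0$.

\subsection{Reversing the Proposal Measure}

Along $D$ the process in \eqref{eq:euclid} moves freely, and along $D^\perp$ it
is a bridge to $0$. The factor $\rho_0$ supplies the Gaussian starting law
which makes this bridge a Brownian motion run backwards. This leads to the
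first step.

\begin{proposition}\label{prop:reversal}
There is a constant $a\in(0,\infty)$ such that, for every measurable functional
$G\ge0$ of a continuous path $[0,T)\to\cX$,
\begin{equation}\label{eq:reversal}
  \E_\PP\big[\rho_0(X_0)\,G(X)\big]
  =a\int_{\R^d}\E\Big[F(\vec y+B_T)\,
  G\big((\vec y+B_{T-t})_{0\le t<T}\big)\Big]\dd y .
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:reversal}.\end{proof}

The factors $\rho_0$ and $F$ in \eqref{eq:reversal} involve only an endpoint of
the path. Given their endpoints, the proposal paths are therefore independent
Brownian bridges, as they are described in \cite{DCF}. We shall not need this
fact.

\subsection{Radon--Nikod\'ym correction as a martingale}

The factor $F(\vec y+B_T)$ in \eqref{eq:reversal} combines with the path
integral in \eqref{eq:weight} to give $M_T^{\vec y}$, where
\begin{equation}\label{eq:M}
  M_t^x:=F(x+B_t)\exp\Big\{-\int_0^t\phi(x+B_r)\dd r\Big\},\qquad x\in\cX.
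\end{equation}
The initial value $M_0^{\vec y}=\prod_cf_c(y)$ is the unnormalised target. The
second step shows that it is also the mean of the final value.

\begin{proposition}\label{prop:martingale}
Under Condition~\ref{cond:smooth}, $M^x$ is a positive local martingale for
every $x\in\cX$. If Condition~\ref{cond:lower} also holds, then $M^x$ is
bounded on $[0,T]$ by a constant, and so $\E[M_T^x]=F(x)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:martingale}.\end{proof}

\section{Fusion without a lower bound}\label{sec:nobound}

Condition~\ref{cond:lower} can fail in applications, such as the proportional
hazards model of \cite{ABF}. The reversal still identifies the law of $Y$. The
components $B^{(c)}$ of $B$ are independent Brownian motions with covariance
matrices $\Lambda_c$, and we set
\[
  s_c(y):=\frac1{f_c(y)}\,\E\Big[f_c(y+B_T^{(c)})
  \exp\Big\{-\int_0^T\phi_c(y+B_t^{(c)})\dd t\Big\}\Big].
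\]

\begin{theorem}\label{thm:general}
Assume only Condition~\ref{cond:smooth}. Then $0<s_c\le1$, the processes have a
common limit $Y$ almost surely, and $0<\E_\PP[w]<\infty$. Moreover:
\begin{enumerate}
\item[(a)] under $\FF$, the density of $Y$ is proportional to $\prod_cf_cs_c$;
\item[(b)] this density is $f^{(\cC)}$ if and only if $s_c=1$ almost everywhere
for every $c$;
\item[(c)] if $\int f_c^2<\infty$, then $s_c=1$ almost everywhere.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

In particular, the conclusion of Theorem~\ref{thm:main} holds whenever the
probability densities proportional to $f_c^2$, on which the earlier proofs are
built, exist. Smoothness alone is not enough.

\begin{proposition}\label{prop:example}
Let $d=2$, $\cC=\{1,2\}$ and $\Lambda_1=\Lambda_2=I$. Let $f_2$ be the standard
Gaussian density, and let
\[
  f_1(x,z)\propto\exp\Big\{3|x|^3-\tfrac12z^2e^{8|x|^3}\Big\},
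  \qquad (x,z)\in\R^2.
\]
Then Condition~\ref{cond:smooth} holds and $f_1f_2$ is integrable, but for no
$T>0$ does $Y$ have density $f^{(\cC)}$ under $\FF$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:example}.\end{proof}

\section{Conclusion}\label{sec:conclusion}

The exactness of Fusion comes down to the constancy of the mean of a bounded
martingale. Each part of the weight has one job: $\rho_0$ makes the reversed
paths Brownian, and the path integral removes the drift of $F$ along them. The
matrices $\Lambda_c$ only choose an inner product, which explains why they
introduce no bias.

Appendices~\ref{app:main}--\ref{app:martingale} use neither that $F$ is a
product nor that the subspace $D$ is the diagonal. They show equally that
\eqref{eq:euclid}, with the corresponding weight, samples the restriction of
$F$ to any linear subspace on which it is integrable, provided that $F$ is a
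positive $C^2$ density with $\Delta F/F$ bounded below.

\appendix

\section{Connections with earlier proofs}\label{app:connections}

The construction and Theorem~\ref{thm:main} are due to \cite{MCF,BF,DCF}. The
closest earlier arguments are \cite[Propositions 1 and 2]{MCF},
\cite[Theorem 1]{BF} and \cite[Appendix B]{DCF}. The first treats the law of
the endpoints without a stochastic differential equation, and the first two
take $\Lambda_c=I$. The proof of the full statement in \cite{DCF} has four
stages:
\begin{enumerate}
\item[(i)] a Doob $h$-transform identifies \eqref{eq:sde} with Brownian motions
conditioned to meet;
\item[(ii)] the law under $\FF$ is split into endpoints and Brownian bridges;
\item[(iii)] the formula of \cite{DFZ}, which comes from Girsanov's theorem,
turns the bridge expectations into Langevin transition densities;
\item[(iv)] the invariance of $f_c^2$ is used to integrate out the starting
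points.
\end{enumerate}
Here one covariance calculation and a translation replace (i) and (ii), with no
conditioning on a null event. Stages (iii) and (iv) are not needed: after
reversal, integrating out the starting points is just taking the expectation of
\eqref{eq:M}. The results quoted in those stages also require that the Langevin
diffusions do not explode. Indeed, the kernel in (iii) has total mass $s_c$, so
calling it a transition density already asserts that $s_c=1$. We prove the
corresponding fact directly, by showing that $F$ is bounded.

The separate ingredients are classical. The explicit solution of the bridge
equation is in \cite[Section 5.6.B]{KS}, and the linearity of \eqref{eq:sde} is
used in \cite[Section 2.1]{BF} to simulate it. The local martingale
\eqref{eq:M} is the standard one for exponential changes of measure \cite{PR}.
The fact that $F$ is preserved by the Feynman--Kac semigroup with potential
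$\Delta F/(2F)$ underlies quasi-stationary Monte Carlo \cite{ScaLE,WKRS}.
Adding a variable to absorb a zeroth-order term, as in
Appendix~\ref{app:martingale}, is a familiar device for elliptic equations.
Theorem~\ref{thm:general}(c) is a form of the known conservativeness of
symmetric diffusions with finite mass, and the use of cut-off functions of
small energy comes from that literature \cite{Gaffney,Ichihara,FOT}.
Appendix~\ref{app:example} follows the idea of Khasminskii's explosion test
\cite{Khasminskii}. Our contribution is the reduction of the Fusion theorem to
these ingredients by time reversal, together with the resulting criterion and
example.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
In \eqref{eq:reversal}, let $G$ be the indicator that the path does not
converge to a point of $D$ as $t\uparrow T$. The right-hand side vanishes,
since $\vec y+B_{T-t}\to\vec y$. As $\rho_0>0$, the common limit $Y$ exists
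$\PP$-almost surely.

Now take $G(X)=g(Y)\exp\{-\int_0^T\phi(X_t)\dd t\}$, with $g\ge0$ measurable.
Reversing time does not change the integral, so \eqref{eq:reversal} gives
\begin{equation}\label{eq:key}
  \E_\PP[w\,g(Y)]=a\int_{\R^d}g(y)\,\E\big[M_T^{\vec y}\big]\dd y.
\end{equation}
By Proposition~\ref{prop:martingale}, $\E[M_T^{\vec y}]=\prod_cf_c(y)$. The
choice $g=1$ shows that $0<\E_\PP[w]<\infty$, and dividing \eqref{eq:key} by
this number gives $\E_\FF[g(Y)]=\int gf^{(\cC)}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:reversal}}\label{app:reversal}

\begin{proof}
Equation \eqref{eq:euclid} says that $\mathrm d(\Pi X_t)=\Pi\dd W_t$ and
$\mathrm d\big(QX_t/(T-t)\big)=Q\dd W_t/(T-t)$. Its unique solution from $u+v$,
with $u\in D$ and $v\in D^\perp$, is therefore $u+Z$, where
\[
  Z_t:=\Pi W_t+(T-t)N_t,\qquad N_t:=\frac vT+\int_0^t\frac{Q\dd W_r}{T-r}.
\]
The function $\rho_0(u+v)=e^{-|v|^2/(2T)}$ is proportional to the density of
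$\mathcal N(0,TQ)$ on $D^\perp$. Let $v$ have this law, independently of $W$.
Integrating over the starting point gives, for a constant $a\in(0,\infty)$,
\begin{equation}\label{eq:split}
  \E_\PP[\rho_0(X_0)G(X)]=a\,\E\int_DF(u+Z_0)\,G(u+Z)\dd u,
\end{equation}
where $D$ carries the Lebesgue measure of $\R^d$.

The process $N$ is now centred and Gaussian, its increments are independent of
its past, and
\[
  \Cov(N_t)=\Big(\frac1T+\int_0^t\frac{\mathrm dr}{(T-r)^2}\Big)Q
  =\frac{Q}{T-t}.
\]
Hence, for $s,t\in(0,T]$,
\[
  \Cov(sN_{T-s},\,tN_{T-t})=\frac{st}{\max(s,t)}\,Q=\min(s,t)\,Q.
\]
So the continuous process $(tN_{T-t})_{0<t\le T}$ has the law of a standard
Brownian motion in $D^\perp$, and in particular tends to $0$ almost surely as
$t\downarrow0$. Thus $Z$ extends continuously to $Z_T=\Pi W_T\in D$, and
\[
  B_t:=Z_{T-t}-Z_T=\Pi(W_{T-t}-W_T)+tN_{T-t}
\]
is a standard Brownian motion in $\cX$. Indeed, the two terms are standard
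Brownian motions in $D$ and $D^\perp$, and they are independent because $\Pi W$
is independent of $(v,QW)$.

For each fixed realisation of $Z$, substitute $\vec y=u+Z_T$ in the inner
integral of \eqref{eq:split}. This is a translation of $D$, and it turns
$u+Z_t$ into $\vec y+B_{T-t}$. Tonelli's theorem gives \eqref{eq:reversal}.
\end{proof}

\section{Proof of Proposition~\ref{prop:martingale}}\label{app:martingale}

\begin{proof}
Since $\frac12\Delta F=\phi F$, the drift terms in It\^o's formula cancel:
\[
  \dd M_t^x=M_t^x\,\big\langle\nabla\log F(x+B_t),\mathrm dB_t\big\rangle .
\]
So $M^x$ is a positive local martingale.

Under Condition~\ref{cond:lower}, choose $\kappa>0$ with
$2\phi+\kappa^2\ge0$. The function $H(x,r):=F(x)e^{\kappa r}$ on $\cX\times\R$
has Laplacian $(2\phi+\kappa^2)H\ge0$. The mean value inequality
\cite[Theorem 2.1]{GT} states that a $C^2$ function with non-negative Laplacian
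is, at the centre of any ball, at most its average over that ball. The unit
ball about $(x,0)$ lies in $\cX\times[-1,1]$, and its volume $\omega$ does not
depend on $x$. Therefore
\[
  F(x)=H(x,0)\le\frac1\omega\int_{\cX\times[-1,1]}H
  \le\frac{2e^\kappa}{\omega}\int_\cX F<\infty .
\]
So $F$ is bounded, and $0<M_t^x\le e^{\kappa^2T/2}\sup F$ for $t\le T$. A
bounded local martingale is a martingale, whence $\E[M_T^x]=M_0^x=F(x)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
Apply Proposition~\ref{prop:martingale} to the single index $c$. A positive
local martingale is a supermartingale, so $0<s_c\le1$. Coalescence and
\eqref{eq:key} were proved without Condition~\ref{cond:lower}, and
$\E[M_T^{\vec y}]=\prod_cf_c(y)s_c(y)$ by independence of the $B^{(c)}$. This
gives $0<\E_\PP[w]<\infty$, part (a), and the sufficiency in part (b).

For the remaining claims, fix $c$ and drop it from the notation. By a linear
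change of variables we may take $\Lambda=I$. For $y\in\R^d$, write
\[
  e_t:=\exp\Big\{-\int_0^t\phi(y+B_r)\dd r\Big\},\quad
  M_t:=e_tf(y+B_t),\quad K_tg(y):=\E[e_t\,g(y+B_t)].
\]
The supermartingale property gives $sf=K_Tf\le K_tf\le f$ for $0\le t\le T$.

\emph{Necessity in (b).} If $Y$ has density $f^{(\cC)}$, then by (a) the
product of all the $s_c$ equals a constant $\varepsilon>0$ almost everywhere.
Each factor is at most $1$, so $s\ge\varepsilon$ almost everywhere. Let
$(\mathcal G_t)$ be the augmented filtration of $B$. For $0<t\le T$ the point
$y+B_t$ has a density, so the Markov property gives
\[
  \E[M_T\mid\mathcal G_t]=e_t\,K_{T-t}f(y+B_t)\ge\varepsilon M_t
  \quad\text{almost surely}.
\]
Taking continuous versions, this holds for all $t\in[0,T]$ at once. The
positive local martingale $M$ is thus dominated by a uniformly integrable
martingale, and so is a martingale on $[0,T]$. Hence $s(y)=1$.

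\emph{Part (c).} Write $(g,h):=\int gh$. For non-negative functions, the Markov
property gives $K_{t+r}=K_tK_r$. Also $(g,K_th)=(K_tg,h)$, as one sees by
substituting $y'=y+B_t$ and using the Brownian motion $(B_{t-r}-B_t)_{r\le t}$.
Since $K_tf\le f\in L^2$, both identities extend to functions bounded in
modulus by a multiple of $f$.

Let $g\in C^2$ have compact support, and put $h:=\frac12\Delta g-\phi g$. Both
$|g|$ and $|h|$ are bounded by multiples of $f$. Let $\tau$ be the exit time of
$y+B$ from an open ball containing $y$ and the support of $g$. As
$g(y+B_\tau)=0$, It\^o's formula gives
\[
  \E[e_t\,g(y+B_t);\,t<\tau]=g(y)+\E\int_0^{t\wedge\tau}e_r\,h(y+B_r)\dd r .
\]
Let the ball increase to $\R^d$. The two random variables are dominated by
multiples of the integrable variables $M_t$ and $\int_0^tM_r\dd r$, so
$K_tg=g+\int_0^tK_rh\dd r$. Using this twice, together with
$(K_rh,h)=\|K_{r/2}h\|_2^2\ge0$, we find
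\[
  (g,K_Tg)=(g,g)+\int_0^T(K_tg,h)\dd t\ \ge\ (g,g)+T(g,h).
\]
Take $g=\chi f$, where $0\le\chi\le1$ is smooth, compactly supported and equal
to $1$ near the origin. Then $h=\Div(f^2\nabla\chi)/(2f)$, and integration by
parts gives $(g,h)=-\frac12\int f^2|\nabla\chi|^2$. Consequently
\[
  \int f^2s=(f,K_Tf)\ge(g,K_Tg)
  \ge\int f^2\Big(\chi^2-\frac T2|\nabla\chi|^2\Big).
\]
Replace $\chi$ by $\chi(\cdot/R)$ and let $R\to\infty$ to obtain
$\int f^2s\ge\int f^2$. Since $s\le1$ and $f>0$, we have $s=1$ almost
everywhere.
\end{proof}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

\begin{proof}
The function $|x|^3$ is $C^2$, and $\int f_1(x,z)\dd z\propto e^{-|x|^3}$. So
$f_1$ is a positive $C^2$ density, and $f_1f_2$ is integrable because $f_2$ is
bounded.

For $x>0$, put $V(x,z):=1/x+6z^2$ and $k:=e^{8x^3}$. There
$\nabla\log f_1=(9x^2-12x^2z^2k,\,-zk)$, and so
\[
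  \tfrac12\Delta V+\nabla\log f_1\cdot\nabla V
  =(x^{-3}+6)+(-9+12z^2k)-12z^2k=x^{-3}-3.
\]
This is at most $-2$ on the open set $O:=\{x>0,\ V<1\}\subset\{x>1\}$, and
$V=1$ on the boundary of $O$.

Fix $y\in O$. Take $B$ and $M$ as in Appendix~\ref{app:general} with $f=f_1$,
and let $\sigma$ be the exit time of $y+B$ from $O$. By It\^o's formula, the
non-negative process
\[
  S_t:=M_t\big(V(y+B_{t\wedge\sigma})+2(t\wedge\sigma)\big)
\]
has drift
$\mathbf 1_{\{t<\sigma\}}M_t\,
(\frac12\Delta V+\nabla\log f_1\cdot\nabla V+2)(y+B_t)\le0$, and is therefore a
supermartingale. Considering the cases $\sigma\le T$ and $\sigma>T$ shows that
$S_T\ge\min(1,2T)M_T$. Taking expectations gives
\[
  \min(1,2T)\,s_1(y)\le V(y).
\]
Thus $s_1<1$ on the non-empty open set $\{x>0,\ V<\min(1,2T)\}$, and
Theorem~\ref{thm:general}(b) completes the proof.
\end{proof}

\end{document}
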